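# HELLINGER CURVATURE DETERMINES THE REGRET EXPONENT OF ONLINE IMITATION IN UNKNOWN EPISODIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent inverse reinforcement learning treats imitation as an online problem, in which each unreliable estimate of the expert defines a Bregman cost. Its analysis compares policies on frozen trajectories. We study the regret when every policy is charged along its own trajectories and the dynamics are unknown. For finite episodic Markov decision processes (MDPs) with bounded losses, and for every continuous convex regularizer, we determine the minimax regret over $T$ episodes up to factors polynomial in the size of the MDP and in $\log T$. The answer is an explicit function of the regularizer's curvature in the Hellinger metric. Shannon entropy admits polylogarithmic regret even against adversarial estimates. With at least three actions, Tsallis entropy of index $q>1$ has minimax regret $\tilde\Theta(T^{(q-1)/(2q-1)})$, so strong convexity alone does not give a fast rate. The upper bounds hold with high probability for adaptive losses under full feedback, and in expectation for oblivious losses under bandit feedback.

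## 1 INTRODUCTION

Regularized inverse reinforcement learning (IRL) associates a reward with every policy, so that regularized RL on that reward minimizes a Bregman divergence to the policy (Geist et al., 2019; Jeon et al., 2020). With few demonstrations, the estimated expert keeps changing during training. Han et al. (2022) therefore cast imitation as online learning. They apply mirror descent (MD) to the sequence of estimates and report an average regret of order $1/T$ for smooth, strongly convex regularizers.

Their online cost is an expectation over the trajectories of the policy being evaluated. Their regret, however, evaluates the competitor on the learner's trajectories. This leaves out the sequential part of the problem: a competitor can steer toward states where the estimates are reliable, and matching it requires learning the dynamics. The resulting problem is an adversarial MDP with unknown transitions, for which existing guarantees on cumulative regret are of order $\sqrt T$ (Rosenberg & Mansour, 2019; Jin et al., 2020; Li & Tsuchiya, 2026). To our knowledge, logarithmic regret from regularization has required either known dynamics (Neu & Gómez, 2017) or a fixed reward (Zhao et al., 2025).

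We remove both requirements and identify the geometries for which the fast rate survives. Throughout, the MDP is finite and episodic and the losses are bounded.

**Our Contributions.**

- We define a rate $\Gamma_\Omega(T)$ by comparing the regularizer $\Omega$ with the Hellinger metric (Section 3).
- We prove that $\Gamma_\Omega(T)$ is the minimax regret for every continuous convex $\Omega$, up to size and logarithmic factors. For Shannon entropy with full feedback and oblivious losses, our bounds match up to an absolute constant when the temperature is small and $T$ is large (Section 4).
- We attain the rate with an MD algorithm that uses exploration bonuses of second order. Under full feedback, it extends to finite model classes with no dependence on the number of states (Section 5).
- We compute the exponents for the regularizers tested by Han et al. (2022). Among those five, only Shannon entropy has polylogarithmic regret (Section 6).

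## 2 PRELIMINARIES

**Notation.** The $S$ states are divided into $H$ layers, and the first layer is $\{s_1\}$. There are $A\ge2$ actions, and $\Delta$ is the simplex over them. An unknown kernel $P$ moves each layer to the next. We write $\pi^s=\pi(\cdot|s)$ and $f^s=f(s,\cdot)$, and vectors are squared coordinatewise. The squared Hellinger distance is $\mathsf h^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le2$. It satisfies $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Regularized RL & IRL.** Let $\Omega:\Delta\to\mathbb R$ be continuous and convex. Its Bregman divergence, defined through the directional derivative, and its Jensen gap are

$$D_\Omega(p\|q)=\Omega(p)-\Omega(q)-\Omega'(q;p-q),\qquad G_\Omega(p,q)=\Omega(p)+\Omega(q)-2\Omega\big(\tfrac{p+q}2\big).$$

Convexity gives $D_\Omega\ge G_\Omega\ge0$. Neither quantity changes when an affine function is added to $\Omega$. If $\Omega$ is differentiable at $\pi^s$, the regularized reward of Jeon et al. (2020) is

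$$\psi_\pi(s,a)=\nabla\Omega(\pi^s)_a-\langle\pi^s,\nabla\Omega(\pi^s)\rangle+\Omega(\pi^s).$$

It satisfies $D_\Omega(p\|\pi^s)=\Omega(p)-\langle p,\psi_\pi^s\rangle$.

## 3 ONLINE IMITATION AS AN ADVERSARIAL MDP

**Protocol.** Each state has a known regularizer $\Omega_s$, equal to $\Omega$ plus an affine function and normalized so that $\min\Omega_s=0$. The number of episodes $T\ge2$ is known. In episode $t$, the learner chooses a Markov policy $\pi_t$ and observes one trajectory. A loss $\ell_t(s,a)\in[0,1]$ defines the cost and the regret:

$$F_t(\pi)=\mathbb E_\pi\sum_{i=1}^H\big[\ell_t(s_i,a_i)+\Omega_{s_i}(\pi^{s_i})\big],\qquad \mathrm{Reg}_T=\sum_{t=1}^TF_t(\pi_t)-\min_\pi\sum_{t=1}^TF_t(\pi).\tag{1}$$

Under *full feedback*, $\ell_t$ is revealed after the episode. Under *bandit feedback*, only its values along the trajectory are revealed. *Oblivious* losses are fixed in advance. *Adaptive* losses may depend on the past, on $\pi_t$, and on the current trajectory, as the output of a discriminator does.

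Backward induction gives a minimizer $\pi_*$ in (1). Its action values for the average loss lie in $[0,H]$, so

$$\pi_*^s\in K_s:=\{p\in\Delta:\Omega_s(p)\le H\}.$$

A policy that stays in these sets pays at most $M:=H(1+\max_s\max_{K_s}\Omega_s)$ on any trajectory. We always have $M\le H(H+1)$, and $M\le2H$ if every $\Omega_s\le1$.

**Online imitation learning.** Let $\bar\pi_{E,t}$ be estimates of the expert. Suppose that $|\psi_{\bar\pi_{E,t}}-\psi_{\pi_0}|\le\frac12$ for a known policy $\pi_0$. Any other uniform bound reduces to this one by rescaling $\Omega$. Taking $\Omega_s=D_\Omega(\cdot\|\pi_0^s)$ and $\ell_t=\frac12+\psi_{\pi_0}-\psi_{\bar\pi_{E,t}}$ gives

$$F_t(\pi)=\frac H2+\mathbb E_\pi\sum_{i=1}^HD_\Omega\big(\pi^{s_i}\,\|\,\bar\pi_{E,t}^{s_i}\big).\tag{2}$$

Up to a constant, this is the episodic form of the online cost of Han et al. (2022).

**A three-state example.** Let $\Omega$ be strictly convex, and differentiable in the interior of $\Delta$. The initial state leads to a *good* or a *bad* state. The estimate is always $z$ at the initial state and always $u$ at the good state. At the bad state it is $u$ or $u'$, according to independent fair coins. All three distributions are interior, and $u\ne u'$ are close enough for (2) to apply. The least expected cost at the bad state exceeds that at the good state by

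$$g=\min_p\tfrac12\big[D_\Omega(p\|u)+D_\Omega(p\|u')\big]\in(0,1].\tag{3}$$

Suppose that only action 1 leads to the bad state. The best initial distribution then minimizes $D_\Omega(p\|z)+gp_1$, so it differs from $z$. The statewise MD rule of Han et al. (2022), started at $z$ and used without their auxiliary state discriminator, stays at $z$. Its regret (1) is therefore linear in $T$.

**Definition 1** (Curvature deficit and rate). *For $\mu\ge0$, let*

$$\kappa(\mu)=\max_{p,q\in\Delta}\big\{\mu\,\mathsf h^2(p,q)-G_\Omega(p,q)\big\},\qquad \Gamma_\Omega(T)=\min_{0<\mu\le1}\Big\{\frac1\mu+T\kappa(\mu)\Big\}.$$

The deficit measures how far $\Omega$ is from having curvature $\mu$ in the Hellinger metric. It is continuous and nondecreasing, with $\kappa(0)=0$. The rate is bounded in $T$ exactly when $G_\Omega\ge\mu\mathsf h^2$ for some $\mu>0$. For $\Omega=0$ it has order $\sqrt T$.

## 4 ANALYSES ON CURVATURE AND REGRETS

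Fix $\delta\in(0,\frac14]$, and put $L=\log(2SAT/\delta)$ and $\Lambda=3+\log(1+AT^2)$. For a finite class $\mathcal P$ of kernels, define

$$d=\max_{x_1,\dots,x_T}\ \sum_{t=1}^T\ \max_{P_1,P_2\in\mathcal P}\frac{\mathsf h^2(P_1(x_t),P_2(x_t))}{1+\sum_{j<t}\mathsf h^2(P_1(x_j),P_2(x_j))},$$

where the $x_t$ are state-action pairs. This is a Hellinger version of the generalized eluder dimension of Agarwal et al. (2023). All proofs appear in Appendix A.

**Theorem 1** (Upper bounds). *For every continuous convex $\Omega$, Algorithm 1 with a suitable critic and parameter has the following guarantees.*

*(a) Under full feedback and adaptive losses, with probability at least $1-2\delta$,*
$$\mathrm{Reg}_T\le CH^2M^2S^2AL^3\;\Gamma_\Omega(T).$$

*(b) In the setting of (a), if $P$ belongs to a known finite class $\mathcal P$, then with probability at least $1-2\delta$,*
$$\mathrm{Reg}_T\le CH^3M^2(1+d)\log(|\mathcal P|/\delta)\,\Lambda^2\;\Gamma_\Omega(T).$$

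*(c) Under bandit feedback and oblivious losses, with $\delta=T^{-2}$,*
$$\mathbb E\,\mathrm{Reg}_T\le CHM^2S^3AL^3\;\Gamma_\Omega(T).$$

The same rate is necessary even when the losses are not adversarial.

**Theorem 2** (Lower bound). *Fix a continuous convex $\Omega$, a number of episodes $T$, and a learner with full feedback.*

*(a) There is an instance with $S=3$, $H=2$ and a fixed known loss on which $\mathbb E\,\mathrm{Reg}_T\ge c\,\Gamma_\Omega(T)-1$.*

*(b) Suppose that $\Omega$ is also strictly convex and differentiable in the interior. Then there is a three-state imitation instance (2), with i.i.d. estimates of known law, on which $\mathbb E\,\mathrm{Reg}_T\ge cg^2\,\Gamma_\Omega(T)-1$. Here $g$ is the constant in (3), which does not depend on $T$.*

For Shannon entropy, we can also identify the dependence on the size of the problem.

**Theorem 3** (Shannon entropy). *Let every $\Omega_s$ equal $\lambda\,\mathrm{KL}(\cdot\|\mathrm{uniform})$, with $0<\lambda\le1/(4\log 2A)$. Let $H\ge3$, $S\ge4H$ and $\delta=T^{-2}$. Under full feedback and oblivious losses, the minimax expected regret lies between*

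$$c\,\frac{SAH^2}{\lambda}\log\Big(1+\frac{\lambda^2T}{SAH^2}\Big)\qquad\text{and}\qquad C\,\frac{SAH^2}{\lambda}\log T+C(SH)^{5/2}AL^2.$$

*In particular, it is $\Theta(SAH^2\lambda^{-1}\log T)$ when $T\ge(SAH^2/\lambda^2)^2$ and $\lambda\le(S^{3/2}H^{1/2}\log T)^{-1}$.*

## 5 MIRROR DESCENT WITH SECOND-ORDER BONUSES

The algorithm rests on one inequality. For every vector $e\ge0$, all $p,q\in\Delta$, and every $\nu>0$,

$$\langle e,p-q\rangle\le\nu\,\mathsf h^2(p,q)+\frac1\nu\langle p,e^2\rangle.\tag{4}$$

It follows from $p_a-q_a\le2\sqrt{p_a}(\sqrt{p_a}-\sqrt{q_a})$ and the AM-GM inequality.

Take $p$ to be the learner, $q$ the competitor, and $e$ the error of a critic that underestimates costs. The curvature of $\Omega$ pays for the first term. The second term is a squared error weighted by the learner's own actions, so an exploration bonus can pay for it at polylogarithmic total cost.

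**Confidence sets.** Let $N_t(s,a)$ count the visits before episode $t$, and let $\hat P_t$ be the empirical kernel. Put

$$\mathcal C_t(s,a)=\big\{p:\mathsf h^2(p,\hat P_t(\cdot|s,a))\le2SL/N_t(s,a)\big\},$$

with no constraint if $N_t(s,a)=0$. For Theorem 1(b), instead retain the models whose log-likelihood is within $2\log(|\mathcal P|/\delta)$ of the maximum, and let $\mathcal C_t(s,a)$ collect their rows at $(s,a)$. We write $P'\in\mathcal C_t$ when every row of $P'$ lies in its set.

**Critics.** Let $Z_t(s,a)$ be the realized cost of $\pi_t$ from the pair $(s,a)$ onward, excluding the term $\Omega_s(\pi_t^s)$. Let $Q_t(s,a)$ be its mean for the given $\ell_t$. We use the following quantities.

- $\underline Q_t$ and $\overline Q_t$ are the least and greatest values of this mean over kernels in $\mathcal C_t$, and $\varepsilon_t=\overline Q_t-\underline Q_t$.
- $l_t(s)$ and $u_t(s)$ are the least and greatest probabilities, over the same kernels, that $\pi_t$ visits $s$. We put $\chi_t=(u_t-l_t)/u_t$, with $0/0=0$.
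- $I_t(s,a)$ is the indicator that episode $t$ visits $(s,a)$.

Given an inverse step size $\alpha_t$, define

$$m_t(s,a)=u_t(s)\pi_t(a|s)+\frac{4M}{\alpha_t},\qquad v_t(s)=\frac{16M^2}{\alpha_t}\sum_a\frac{\pi_t(a|s)}{m_t(s,a)}\le4M.$$

Table 1: Critics, bonuses, and upper bounds $\bar b$ on the bonuses.

| Critic | Used for | $\hat Q_t$ | $b_t(s)$ | $\bar b$ |
|---|---|---|---|---|
| Model-based | Theorem 1(a,b) | $\underline Q_t$ | $\langle\pi_t^s,(\varepsilon_t^s)^2\rangle/\nu+2M^2/\alpha_t$ | $3M^2/\nu$ |
| Bandit | Theorem 1(c) | $I_tZ_t/m_t$ | $M^2\chi_t(s)^2/\nu+v_t(s)$ | $5M^2/\nu$ |
| Doubly robust | Theorem 3 | $\underline Q_t+I_t(Z_t-\underline Q_t)/m_t$ | $\chi_t(s)\langle\pi_t^s,\varepsilon_t^s\rangle+v_t(s)$ | $5M$ |

For every $\Omega$, the proximity term uses the smoothed entropy $\phi(p)=\sum_a(p_a+\epsilon_0)\log(p_a+\epsilon_0)$, where $\epsilon_0=1/(AT^2)$.

---

**Algorithm 1** Mirror Descent with Second-Order Bonuses.

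1. **Input:** $\nu\in(0,1]$ and a row of Table 1. Set $\alpha_t=6H^2\bar b+\nu t$, and let each $\pi_1^s$ be a zero of $\Omega_s$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Form $\mathcal C_t$, run $\pi_t$, and compute $\hat Q_t$ and $b_t$ from the feedback.
4. &emsp;Set $B_t=0$ on the last layer, and compute backward
$$W_t(s)=b_t(s)+\big(1+\tfrac1H\big)\langle\pi_t^s,B_t^s\rangle,\qquad B_t(s,a)=\max_{p\in\mathcal C_t(s,a)}\langle p,W_t\rangle.$$
5. &emsp;At every state, update
$$\pi_{t+1}^s=\operatorname*{argmin}_{p\in K_s}\ \langle\hat Q_t^s-B_t^s,p\rangle+\Omega_s(p)+\alpha_tD_\phi(p\|\pi_t^s).$$

---

The extrema over $\mathcal C_t$ are computed by dynamic programming. With the tabular sets, each episode requires polynomially many convex programs of dimension at most $\max(S,A)$.

## 6 RATES FOR COMMON REGULARIZERS

In this section, constants may depend on $\Omega$ and on the size of the MDP.

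**Proposition 1** (Separable regularizers). *Let $\Omega(p)=\sum_af(p_a)$, where $f$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$. Suppose that $f''(x)\asymp x^{q-2}$ on $(0,1]$ for some $q>0$. If $q\le1$, then $\Gamma_\Omega(T)=O(1)$. If $q>1$ and $A\ge3$, then $\Gamma_\Omega(T)\asymp T^{(q-1)/(2q-1)}$.*

Table 2: Minimax regret with unknown dynamics, up to logarithmic factors.

| Regularizer | $f(x)$ | Actions | Regret |
|---|---|---|---|
| Shannon | $x\log x$ | $A\ge2$ | $1$ |
| Tsallis, $q=2$ | $x^2-x$ | $A\ge3$ | $T^{1/3}$ |
| exp | $x(e^x-e)$ | $A\ge3$ | $T^{1/3}$ |
| cos | $-x\cos(\pi x/2)$ | $A\ge3$ | $T^{2/5}$ |
| sin | $x\sin(\pi x/2)-x$ | $A=2$ | $T^{1/3}$ |

With two actions, the last four rows all have rate $T^{1/3}$. The sin regularizer is not convex for $A\ge3$. Appendix A.7 verifies these statements.

If the dynamics are known and feedback is full, every strongly convex regularizer admits $O(\log T)$ regret. This follows by running composite MD (Duchi et al., 2010) at each state with the exact $Q_t$, and applying (7) below. For the Tsallis and exp rows, the polynomial rate is thus entirely due to learning the dynamics. These regularizers can make an action rare without making the policy less sensitive to errors in that action's value.

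## 7 RELATED WORKS

**Online imitation.** Ross et al. (2011) reduce imitation to online learning on the learner's state distributions. The cost (2) and the linearly growing inverse step size come from Han et al. (2022). Zhou et al. (2026) obtain fast rates for a saddle-point gap by regularizing both the policy and the reward. Their policy is computed after the round's reward is chosen, whereas our learner moves first.

**Fast rates from regularization.** The closest adversarial result is that of Neu & Gómez (2017), who prove $O(\log^2T)$ regret in linearly solvable MDPs with known passive dynamics. For a fixed reward, Zhao et al. (2025) prove logarithmic regret with KL regularization. Tiapkin et al. (2023) and Liu (2026) study sample complexity, which does not charge the learner for exploration.

**Adversarial MDPs.** Algorithm 1 uses several known tools:

- the statewise decomposition of Even-Dar et al. (2009);
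- the dilated bonuses of Luo et al. (2021);
- the upper occupancy bounds of Jin et al. (2020);
- implicit exploration (Neu, 2015) and doubly robust estimation (Dudík et al., 2011).

Simchowitz et al. (2020) use Euclidean strong convexity to make regret quadratic in gradient errors. Our additions are the use of (4) to combine this effect with exploration, the rate $\Gamma_\Omega$, and a lower bound that matches it for every convex regularizer.

## 8 DISCUSSION AND CONCLUSIONS

In finite episodic MDPs with bounded losses, an average regret of $\tilde O(1/T)$ is attainable exactly when $\Gamma_\Omega$ grows at most polylogarithmically. Adversarial estimates do not change the exponent. Unknown dynamics can change it, because the curvature must then be measured in the Hellinger metric.

Several questions remain. We do not claim that the size factors in Theorem 1 are optimal, and its bandit guarantee is only in expectation. We do not treat discounting or continuous actions. Finally, (1) compares the learner with the best fixed policy for the given estimates. How close that policy is to the true expert depends on the estimator.

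# A PROOFS

## A.1 MIRROR DESCENT AT ONE STATE

Define
$$\zeta=\sup_{p,q}\big\{\nu D_\phi(p\|q)+\nu\mathsf h^2(p,q)-D_\Omega(p\|q)\big\}\ge0.$$

The function $k(r)=2r^2\log r-r^2+1$ has $k(1)=k'(1)=0$ and $k''(r)=4+4\log r$. Taylor's theorem at $r=\sqrt{x/y}$ gives
$$x\log(x/y)-x+y\le\big(2+\log_+(x/y)\big)(\sqrt x-\sqrt y)^2.$$
Apply this with $x=p_a+\epsilon_0$ and $y=q_a+\epsilon_0$, and note that $|\sqrt x-\sqrt y|\le|\sqrt{p_a}-\sqrt{q_a}|$. Since $D_\Omega\ge G_\Omega$, we obtain

$$D_\phi+\mathsf h^2\le\Lambda\mathsf h^2,\qquad \zeta\le\kappa(\Lambda\nu).\tag{5}$$

The log-sum inequality also gives $D_\phi\le\mathrm{KL}$. Hence $\zeta=0$ when $D_\Omega=\lambda\mathrm{KL}$ and $\nu=\lambda/2$.

**Lemma 1.** *Fix $s$, and write $p_t=\pi_t^s$ and $g_t=\hat Q_t^s-B_t^s$. If $\|g_t\|_\infty\le\alpha_t$ for all $t$, then every $p\in K_s$ satisfies*

$$\sum_t\big[\langle g_t,p_t-p\rangle+\Omega_s(p_t)-\Omega_s(p)+\nu\mathsf h^2(p_t,p)\big]\le3\Lambda\alpha_1+T\zeta+\sum_t\frac{\langle p_t,g_t^2\rangle}{\alpha_t}.$$

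*Proof.* Optimality of $p_{t+1}$ in the direction of $p$, together with the three-point identity, gives

$$\begin{aligned}\langle g_t,p_{t+1}-p\rangle+\Omega_s(p_{t+1})-\Omega_s(p)\le{}&\alpha_t\big[D_\phi(p\|p_t)-D_\phi(p\|p_{t+1})-D_\phi(p_{t+1}\|p_t)\big]\\&-D_\Omega(p\|p_{t+1}).\end{aligned}\tag{6}$$

Next, maximize over each coordinate of $p_{t+1}+\epsilon_0$ without constraints, and use $e^{-x}-1+x\le x^2$ for $|x|\le1$. This gives

$$\begin{aligned}\langle g_t,p_t-p_{t+1}\rangle-\alpha_tD_\phi(p_{t+1}\|p_t)&\le\alpha_t\sum_a(p_{t,a}+\epsilon_0)\Big(e^{-g_{t,a}/\alpha_t}-1+\frac{g_{t,a}}{\alpha_t}\Big)\\&\le\frac{\langle p_t,g_t^2\rangle}{\alpha_t}+\epsilon_0A\alpha_t.\end{aligned}$$

Add this to (6), add $\nu\mathsf h^2(p_t,p)$ to both sides, and sum over $t$. Since $\Omega_s(p_1)=0\le\Omega_s(p_{T+1})$, we may replace $\Omega_s(p_{t+1})$ by $\Omega_s(p_t)$ on the left.

On the right, the divergences between $p$ and $p_1$ contribute at most $2\Lambda\alpha_1$, by (5). For $2\le t\le T$, those between $p$ and $p_t$ contribute at most $\zeta$, because $\alpha_t-\alpha_{t-1}=\nu$. Those between $p$ and $p_{T+1}$ contribute a nonpositive amount. Finally, $\alpha_t\le T\alpha_1$ gives $\sum_t\epsilon_0A\alpha_t\le\alpha_1$. □

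## A.2 FROM ONE STATE TO THE MDP

Let $\mathcal E_t$ be the event $P\in\mathcal C_t$, which is determined before episode $t$. Let $\rho_*(s)$ be the probability that $\pi_*$ visits $s$. Define

$$X_t(s)=\langle Q_t^s-\hat Q_t^s,\pi_t^s-\pi_*^s\rangle-\nu\mathsf h^2(\pi_t^s,\pi_*^s)+\frac2{\alpha_t}\langle\pi_t^s,(\hat Q_t^s)^2\rangle-b_t(s).$$

**Lemma 2.** *For each critic in Table 1,*
$$\mathrm{Reg}_T\le3H\Lambda\alpha_1+HT\zeta+\sum_tU_t,$$
*where always $U_t\le3H\alpha_t$, and on $\mathcal E_t$,*
$$U_t\le\sum_s\rho_*(s)X_t(s)+3\max_{P'\in\mathcal C_t}\mathbb E_{\pi_t,P'}\sum_ib_t(s_i).$$

*Proof.* Since $\bar b\ge M$, we have $\alpha_t\ge6M$. Each critic therefore satisfies $|\hat Q_t|\le M+\alpha_t/4\le\alpha_t/2$. Unrolling line 4 and using $(1+1/H)^H\le3$ gives
$$0\le B_t,W_t\le3H\bar b\le\alpha_t/(2H).$$
Thus Lemma 1 applies, and $g_t^2/\alpha_t\le2(\hat Q_t^s)^2/\alpha_t+B_t^s/H$.

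Telescoping the value function of $\pi_t$ along a trajectory of $\pi_*$ gives

$$F_t(\pi_t)-F_t(\pi_*)=\sum_s\rho_*(s)\big[\langle Q_t^s,\pi_t^s-\pi_*^s\rangle+\Omega_s(\pi_t^s)-\Omega_s(\pi_*^s)\big].\tag{7}$$

Write $Q_t^s=g_t+B_t^s+(Q_t^s-\hat Q_t^s)$, apply Lemma 1, and use $\sum_s\rho_*(s)=H$. This proves the first inequality with

$$U_t=\sum_s\rho_*(s)\big[X_t(s)+W_t(s)-\langle\pi_*^s,B_t^s\rangle\big].$$

We have $X_t\le2(M+\alpha_t/2)+\alpha_t/2\le2\alpha_t$, so $U_t\le3H\alpha_t$.

On $\mathcal E_t$, we have $B_t(s,a)\ge\langle P(\cdot|s,a),W_t\rangle$. The terms in $W_t$ and $B_t$ then telescope to at most $W_t(s_1)$. Unrolling $W_t(s_1)$ under the kernel that attains the maxima in line 4 completes the proof. □

## A.3 WIDTHS OF THE CONFIDENCE SETS

Let $w_t(s,a)$ be the squared Hellinger diameter of $\mathcal C_t(s,a)$, with $w_t=0$ on the last layer. Put $Y_t=\mathbb E_{\pi_t,P}\sum_iw_t(s_i,a_i)$.

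**Lemma 3.** *On $\mathcal E_t$, every $P'\in\mathcal C_t$ satisfies*
$$\mathbb E_{\pi_t,P'}\sum_i\varepsilon_t(s_i,a_i)^2\le10H^2M^2Y_t,\qquad\mathbb E_{\pi_t,P'}\sum_i\chi_t(s_i)^2\le16SHY_t.$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of $\pi_t$ under $P$ and $P'$. Consider the hybrid law that uses $P$ for the first $i$ transitions and $P'$ afterward. The squared Hellinger distance between hybrids $i-1$ and $i$ is at most $\mathbb E_{\pi_t,P}\,w_t(s_i,a_i)$. The triangle and Cauchy-Schwarz inequalities give

$$\mathsf h^2(\mathbb P,\mathbb P')\le HY_t.\tag{8}$$

Apply the same argument from a pair $(s,a)$ in layer $i$, for each of the two kernels attaining $\overline Q_t(s,a)$ and $\underline Q_t(s,a)$. Costs lie in $[0,M]$ and $\mathrm{TV}\le\mathsf h$, so

$$\varepsilon_t(s,a)^2\le4M^2H\;\mathbb E_{\pi_t,P}\Big[\sum_{j\ge i}w_t(s_j,a_j)\Bigm|s,a\Big].$$

Hence $f=\sum_i\varepsilon_t(s_i,a_i)^2\in[0,HM^2]$ has mean at most $4H^2M^2Y_t$ under $\mathbb P$. The pointwise inequality $\mathbb P'\le2\mathbb P+2(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2$ and (8) give the first claim.

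For the second claim, apply (8) to the kernels attaining $u_t(s)$ and $l_t(s)$. Data processing gives $(\sqrt{u_t(s)}-\sqrt{l_t(s)})^2\le4HY_t$. Therefore
$$u_t(s)\chi_t(s)^2\le4\big(\sqrt{u_t(s)}-\sqrt{l_t(s)}\big)^2\le16HY_t.$$
Under $P'$, state $s$ is visited with probability at most $u_t(s)$. Summing over $s$ finishes the proof. □

**Lemma 4.** *All the events $\mathcal E_t$ hold with probability at least $1-\delta$. Both in expectation and with probability at least $1-\delta$, the sum $\sum_tY_t$ is at most $CS^2AL^2$ for the tabular sets, and at most $CH(1+d)\log(|\mathcal P|/\delta)$ for a model class.*

*Proof.* Let $\hat Y_t\in[0,2H]$ be the sum of $w_t$ along the observed trajectory. Its conditional mean is $Y_t$.

*Tabular sets.* The empirical distribution $\hat p$ of $n$ samples from a distribution $p$ on at most $S$ points satisfies $\Pr[\mathrm{KL}(\hat p\|p)>x]\le(n+1)^Se^{-nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). A union bound over $(s,a,n)$ proves coverage. Moreover, $w_t\le8SL/\max(1,N_t)$, and each pair is visited at most once per episode. Thus $\sum_t\hat Y_t\le8S^2AL(2+\log T)$.

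*Model class.* Put $\iota=\log(|\mathcal P|/\delta)$, and let $\mathcal L$ denote the likelihood of the observed transitions. For each $P'$, the process
$$\sqrt{\mathcal L(P')/\mathcal L(P)}\;\exp\Big(\tfrac12\sum\mathsf h^2(P,P')\Big)$$
is a supermartingale, where the sum runs over the pairs visited so far. By Ville's inequality, with probability at least $1-\delta$, at all times and for all $P'\in\mathcal P$,
$$\sum\mathsf h^2(P,P')\le\log\frac{\mathcal L(P)}{\mathcal L(P')}+2\iota.$$
On this event, $P$ is always retained, and each retained model has sum at most $4\iota$. The corresponding sum for any two retained models is at most $16\iota$. Applying the definition of $d$ in each layer gives $\sum_t\hat Y_t\le(1+16\iota)Hd$.

For the expectation, replace $2\iota$ in the last display by $2\iota+2x$. It then fails with probability at most $\delta e^{-x}$, and otherwise gives $\sum_t\hat Y_t\le(1+16\iota+8x)Hd$. Integrating over $x\ge0$ bounds the mean.

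*Passing to $Y_t$.* In both cases, $\mathbb E\sum_tY_t=\mathbb E\sum_t\hat Y_t$. Also, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_t\big(Y_t/(4H)-\hat Y_t/(2H)\big)$ has mean at most one. Hence $\sum_tY_t\le2\sum_t\hat Y_t+4H\log(1/\delta)$ with probability at least $1-\delta$. For a model class, use this bound with $\delta/2$ and the preceding bound with $x=\log2$. □

## A.4 PROOF OF THEOREM 1 AND THE UPPER BOUND IN THEOREM 3

For Theorem 1, let $\mu$ attain $\Gamma_\Omega(T)$ and set $\nu=\mu/\Lambda$. By (5),

$$1/\nu\le\Lambda\Gamma_\Omega(T),\qquad T\zeta\le\Gamma_\Omega(T).\tag{9}$$

We also use $\sum_t1/\alpha_t\le(1+\log T)/\nu$, $H\le S$, and $\Lambda\le CL$.

**Model-based critic.** On $\mathcal E_t$, we have $0\le Q_t-\hat Q_t\le\varepsilon_t$ and $0\le\hat Q_t\le M$. Inequality (4) gives $X_t\le0$. Lemmas 2 and 3 then show that, on $\bigcap_t\mathcal E_t$,

$$\mathrm{Reg}_T\le\frac{CH^2M^2}{\nu}\Big(H\Lambda+\sum_tY_t\Big)+HT\zeta.$$

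This argument is pathwise, so the losses may be adaptive. Lemma 4 and (9) prove (a) and (b).

**The two sampled critics.** The losses are now oblivious, so $\pi_*$ is fixed. Write $\mathbb E_t$ for expectation given the past, and $\rho_t(s)$ for the probability that $\pi_t$ visits $s$. The bandit critic is the doubly robust critic with $\underline Q_t$ replaced by $0$. In that case, we also replace $\varepsilon_t$ by $M$.

On $\mathcal E_t$, both critics satisfy

$$Q_t-\mathbb E_t\hat Q_t=(Q_t-\underline Q_t)\,\frac{(u_t-\rho_t)\pi_t+4M/\alpha_t}{m_t}=e_t+e_t',$$

where $0\le e_t\le\varepsilon_t\chi_t$ and $0\le e_t'\le4M^2/(\alpha_tm_t)$. Since $\rho_t\pi_t\le m_t\le2$, we also have
$$\mathbb E_t\hat Q_t^2\le2M^2+2M^2/m_t\le6M^2/m_t.$$
The contributions of $e_t'$ and $\hat Q_t^2$ to $\mathbb E_tX_t(s)$ thus total at most $v_t(s)$. Consequently,

$$\mathbb E_tX_t(s)\le\langle e_t^s,\pi_t^s-\pi_*^s\rangle-\nu\mathsf h^2(\pi_t^s,\pi_*^s)+v_t(s)-b_t(s)\le0.$$

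The last step uses (4) for the bandit critic. For the doubly robust critic, it uses $\langle e_t^s,\pi_t^s-\pi_*^s\rangle\le\chi_t(s)\langle\pi_t^s,\varepsilon_t^s\rangle$.

Under any $P'\in\mathcal C_t$, the expected sum of $v_t$ is at most $\sum_su_t(s)v_t(s)\le16SAM^2/\alpha_t$. With $\delta=T^{-2}$, the episodes in which $\mathcal E_t$ fails contribute at most $3H\alpha_1$ to $\mathbb E\sum_tU_t$.

For the bandit critic, Lemmas 2 to 4 now give
$$\mathbb E\,\mathrm{Reg}_T\le\frac{CHM^2S^3AL^2}{\nu}+HT\zeta.$$
Together with (9), this proves (c).

For the doubly robust critic, Cauchy-Schwarz and Lemma 3 bound the expected sum of $\chi_t\varepsilon_t$ under $P'$ by $13M\sqrt{SH^3}\,Y_t$. Here $\alpha_1\le31H^2M$, so
$$\mathbb E\,\mathrm{Reg}_T\le\frac{CSAM^2\log T}{\nu}+CMH^{3/2}S^{5/2}AL^2+HT\zeta.$$
In Theorem 3, we have $M\le2H$, and the choice $\nu=\lambda/2$ gives $\zeta=0$. This proves its upper bound. □

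## A.5 PROOF OF THEOREM 2

Use the three states of Section 3. For (a), give the bad state loss 1 and the other states loss 0, and put $g=1$. For (b), use the estimates described there, with $g$ as in (3). In both cases, the least expected costs at the bad and good states differ by $g$. The losses are i.i.d., so the expected regret is at least the expected sum of suboptimality gaps for the mean loss. In particular, it is nonnegative.

Put $c_0=10^{-4}g^2$ and $\mu_0=g/24$. We show that $\mathbb E\,\mathrm{Reg}_T\ge c_0\Gamma_\Omega(T)/16-1$.

If $T\mu_0\kappa(\mu_0)\le c_0$, then $\Gamma_\Omega(T)\le48/g$ and the claim is trivial. Otherwise, continuity gives $\mu\in(0,\mu_0)$ such that $\kappa:=\kappa(\mu)$ satisfies

$$T\kappa=c_0/\mu,\qquad\text{and hence}\qquad\Gamma_\Omega(T)\le2/\mu.\tag{10}$$

**Step 1: a flat segment of the right length.** Choose interior points $p,q$ with $\mu\mathsf h^2(p,q)-G_\Omega(p,q)\ge\kappa/2$. Put $m=(p+q)/2$, $v=(p-q)/2$, and $x_0=\sum_av_a^2/m_a$. Since $\mathsf h^2(p,q)/2\le x_0\le\mathsf h^2(p,q)$, we have
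$$G_\Omega(p,q)\le2\mu x_0,\qquad x_0\ge\kappa/(4\mu).$$
The integer $n=\lfloor\sqrt{4\mu x_0/\kappa}\rfloor\ge1$ therefore satisfies $\kappa/(4\mu)\le x_0/n^2\le\kappa/\mu$.

Let $m^{(k)}=m+kv/n$. Summing second differences gives
$$G_\Omega(p,q)=\sum_{|k|<n}(n-|k|)\,G_\Omega\big(m^{(k+1)},m^{(k-1)}\big).$$
The weights with $|k|\le n/2$ sum to at least $n^2/2$. One such $k$ therefore has Jensen gap at most $4\mu x_0/n^2$.

For this $k$, set $z=m^{(k)}$, $y=v/n$, and $x=\sum_ay_a^2/z_a$. Since $m/2\le z\le3m/2$, we have $\frac23x_0/n^2\le x\le2x_0/n^2$. Hence

$$\frac{\kappa}{6\mu}\le x\le\frac{2\kappa}{\mu},\qquad G_\Omega(z+y,z-y)\le6\mu x.\tag{11}$$

Put $w_a=y_a/z_a$. Since $z\pm y\in\Delta$, we have $|w_a|\le1$. Moreover, $\langle w,z\rangle=0$ and $\langle w,y\rangle=\langle z,w^2\rangle=x$.

**Step 2: two environments.** Take a subgradient $\xi$ of $\Omega$ at $z$, and let
$$\Omega_{s_1}(p)=\Omega(p)-\Omega(z)-\langle\xi,p-z\rangle.$$
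In case (b), this is $D_\Omega(p\|z)$. For every $p\in\Delta$,

$$\Omega_{s_1}(p)\ge G_\Omega(p,z)\ge\mu\mathsf h^2(p,z)-\kappa.\tag{12}$$

In environment $\pm$, action $a$ reaches the bad state with probability $\frac12\mp\theta w_a$, where $\theta=6\mu/g\le\frac14$. Up to a constant, the least expected cost with initial distribution $p$ is
$$f_\pm(p)=\Omega_{s_1}(p)\mp6\mu\langle w,p\rangle.$$
By (11), $f_+(z+y)+f_-(z-y)\le6\mu x-12\mu x\le-\kappa$. The gaps $r_\pm=f_\pm-\min f_\pm\ge0$ therefore satisfy

$$r(p):=r_+(p)+r_-(p)\ge2\Omega_{s_1}(p)+\kappa.\tag{13}$$

**Step 3: information costs regret.** For Bernoulli laws, $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$. An episode with initial distribution $p$ thus contributes at most $22\theta^2\langle p,w^2\rangle$ to the KL divergence between the two environments. By (11) to (13),

$$\langle p,w^2\rangle\le2x+2\mathsf h^2(p,z)\le\frac{6\kappa+2\Omega_{s_1}(p)}{\mu}\le\frac{6r(p)}{\mu}.$$

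The contribution is therefore at most $4752\,\mu\,r(p)/g^2$.

Let $p_t=\pi_t^{s_1}$, and let $\tau$ be the first time at which $\sum_{t\le\tau}r(p_t)\ge c_0/\mu$. By (10) and (13), $\tau\le T$. The learner's random seed and its observations before episode $\tau$ determine $p_1,\dots,p_\tau$. By the chain rule, the two laws of this stopped history have KL divergence at most $4752c_0/g^2<\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$.

On every stopped history, at least one of $\sum_{t\le\tau}r_+(p_t)$ and $\sum_{t\le\tau}r_-(p_t)$ is at least $c_0/(2\mu)$. The expected regrets in the two environments consequently sum to at least $c_0/(4\mu)$. One of them is at least $c_0/(8\mu)\ge c_0\Gamma_\Omega(T)/16$. □

## A.6 PROOF OF THE LOWER BOUND IN THEOREM 3

From $s_1$, every action leads uniformly to $n=S-1-2(H-2)\ge S/2$ states. These states lead to two chains of length $H-2$. The bad chain has loss 1 at each step, and all other losses are zero.

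At each of the $n$ states, form $k=\lfloor A/2\rfloor\ge A/3$ pairs of actions. The two actions in pair $j$ enter the bad chain with probabilities $\frac12\pm\lambda z_{s,j}/(H-2)$, where $z_{s,j}\in[-1,1]$. An unpaired action enters it with probability $\frac12$.

The optimal policy $\pi_z^s$ gives the actions in pair $j$ weights proportional to $e^{\mp z_{s,j}}$, and all its probabilities are at least $e^{-2}/A$. The gap in episode $t$ is at least $\frac\lambda n\sum_s\mathrm{KL}(\pi_t^s\|\pi_z^s)$.

At each state, choose $\hat z_s\in[-1,1]^k$ to minimize $\mathsf h(\pi_t^s,\pi_{\hat z}^s)$. Then $\mathsf h(\pi_{\hat z}^s,\pi_z^s)\le2\mathsf h(\pi_t^s,\pi_z^s)$. The log-ratio within pair $j$ is $2z_{s,j}$, and $|\log a-\log b|\le2e\sqrt A\,|\sqrt a-\sqrt b|$ for $a,b\ge e^{-2}/A$. Hence

$$\sum_j(\hat z_{s,j}-z_{s,j})^2\le8e^2A\;\mathrm{KL}(\pi_t^s\|\pi_z^s).\tag{14}$$

Draw the coordinates of $z$ independently with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has Fisher information below 10. The van Trees inequality (Gill & Levit, 1995) states that the Bayes squared error is at least the reciprocal of the prior's information plus the expected information in the data. We apply it to each coordinate, conditionally on the others.

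Each use of pair $(s,j)$ contributes information at most $\frac{16}3\lambda^2/(H-2)^2\le48\lambda^2/H^2$. Before episode $t$, there are at most $t-1$ uses in total. Jensen's inequality gives

$$\mathbb E\sum_{s,j}(\hat z_{s,j}-z_{s,j})^2\ge\frac{nk}{10+48\lambda^2(t-1)/(nkH^2)}.$$

By (14), the expected gap in episode $t$ is at least $c\lambda/\big(1+\lambda^2(t-1)/(SAH^2)\big)$. Summing over $t$ proves the bound. □

## A.7 PROOF OF PROPOSITION 1 AND TABLE 2

Constants here depend on $f$ and $A$. For $0\le y<x\le1$,

$$f(x)+f(y)-2f\big(\tfrac{x+y}2\big)=\int_y^x\min(r-y,\,x-r)\,f''(r)\,dr.$$

The upper half of the interval contributes at least $cx^{q-2}(x-y)^2\ge cx^{q-1}(\sqrt x-\sqrt y)^2$.

If $q\le1$, this gives $G_\Omega\ge c\,\mathsf h^2$, so $\Gamma_\Omega$ is bounded.

If $q>1$, then $x\ge(\sqrt x-\sqrt y)^2$ gives $G_\Omega\ge c\,\mathsf h^{2q}$. For $A\ge3$, the points $(x,0,1-x,0,\dots)$ and $(0,x,1-x,0,\dots)$ have $\mathsf h^2=2x$ and $G_\Omega\le Cx^q$. Thus $\kappa(\mu)\asymp\mu^{q/(q-1)}$ on $(0,1]$, and minimizing over $\mu$ proves the proposition.

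The Shannon, Tsallis, exp and cos rows satisfy the hypothesis with $q=1,2,2,3$, respectively. For the sin row,
$$f''(x)=\pi\cos(\pi x/2)-\tfrac{\pi^2}4\,x\sin(\pi x/2).$$
If $A\ge3$, the second derivative of $\Omega$ at a vertex in the direction $(-1,\frac12,\frac12,0,\dots)$ is $\pi/2-\pi^2/4<0$. So this regularizer is not convex.

Now let $A=2$. For each of the last four rows, $f''(x)+f''(1-x)$ is bounded above and below by positive constants. For sin, the lower bound is $\pi-\pi^2/4$. Hence $G_\Omega(p,p')\asymp\|p-p'\|_1^2\ge\mathsf h^4(p,p')$. The points $(x,1-x)$ and $(0,1)$ have $\mathsf h^2\ge x$ and $G_\Omega\le Cx^2$. It follows that $\kappa(\mu)\asymp\mu^2$ and $\Gamma_\Omega(T)\asymp T^{1/3}$. □
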